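# Deep Networks as Global Lyapunov Functions: Completeness, Size, and Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lyapunov function proves that a queueing model is stable only if its drift inequality holds on an unbounded set, whereas a neural network has finitely many weights and is trained on finitely many states. We bridge this gap for Markov chains with bounded, piecewise homogeneous jumps, in any dimension. Whenever such a chain has a Lipschitz Lyapunov function, it has one that is a finite ReLU network. Under a local communication condition, this happens exactly when the chain is geometrically ergodic. The hidden layers can be chosen without knowing the transition probabilities, and for a fixed model geometry their size is polynomial in the inverse stability margin. On a lattice, residual gradient training on an explicit finite set of states finds such a network in polynomially many steps. One hidden layer is not always enough.

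## 1 Introduction

Most stability proofs for Markovian queues rest on Foster's criterion. For a chain $X=(X_n:n\ge0)$ on $\mathcal S\subseteq\mathbb R^d$ with kernel $P$, one looks for a *Lyapunov function*, meaning a function $v\ge0$ on $\mathcal S$ with
$$Pv\le v-1\quad\text{outside a bounded set.}\tag{1.1}$$

Qu, Blanchet and Glynn (2025) propose to find $v$ by training a neural network on simulated transitions. On a non-compact state space, their method approximates an expected hitting time on a compact subset, using excursions that must return to it. Their finite-sample theory assumes a contraction property. They point out that a finite object cannot be expected to approximate a function on an unbounded domain. The question that motivates their method therefore remains: when can a trained network *prove* stability?

In this paper, we answer that question for chains whose jumps are bounded and piecewise homogeneous. The class includes networks with priority, threshold, shortest-queue and max-weight rules. We do not approximate any particular solution of (1.1). Instead, we show that the increments of any Lipschitz function can be averaged, without mixing states that have different jump laws, into nearly the increments of a finite ReLU network (Theorem 1). Strict drift inequalities survive this operation. There are three main consequences.

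* **Completeness.** A ReLU Lyapunov function exists if and only if a Lipschitz one does. For locally communicating lattice chains, this is equivalent to geometric ergodicity. For any lattice chain in the class, stability of the fluid model is sufficient.
* **Size.** If a 1-Lipschitz function $v\ge0$ has drift at most $-\gamma$ outside a bounded set, then $O(\gamma^{-4d})$ fixed features suffice. The exponent cannot in general be lowered below $d-1$.
* **Training.** On a lattice, there is a set of polynomially many states on which the drift inequality implies the drift inequality at all large states. Residual gradient training on this set succeeds, with no contraction assumption.

The closest classical work is the constructive theory of Malyshev and Menshikov (1979) and Fayolle, Malyshev and Menshikov (1995). It derives ergodicity from Lipschitz test functions and classifies walks in low dimensions. Down and Meyn (1997) search for piecewise linear test functions by linear programming, and Bertsimas, Gamarnik and Tsitsiklis (1996) give such a program that is exact for global stability of two-station fluid networks. Gamarnik (2002) shows that stability of homogeneous walks in an orthant is undecidable. Converse theorems for deterministic models are due to Rosier (1992), Dupuis and Williams (1994) and Schönlein and Wirth (2012). We borrow Rosier's idea of averaging over scales. A single scale is not enough here, because queue lengths can be of several different orders of magnitude at once, and the short queues determine the drift of the long ones.

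Among more recent work, Abate, Giacobbe and Roy (2021) learn and verify neural supermartingales. Liu (2026) proves semiglobal universality of neural Lyapunov functions for differential equations. Bahari Kordabad et al. (2026) give complete average-cost certificates for countable chains, but these range over arbitrary functions. To our knowledge, no finitely parametrized class was known to be complete for geometric ergodicity of these walks in arbitrary dimension.

The rest of the paper proceeds as follows. Section 2 states the extrapolation theorem. Section 3 characterizes the chains that have neural Lyapunov functions. Section 4 treats training and sample complexity, and Section 5 gives lower bounds. Section 6 concludes, and Section 7 proves the extrapolation theorem.

## 2 Extrapolation via deep networks

Let $\mathbb X$ be $\mathbb Z^d$ or $\mathbb R^d$, with the $\ell^1$ norm $|\cdot|$. A *geometry* consists of $\mathbb X$, an integer $M\ge1$ and vectors $a_1,\dots,a_m\in\mathbb Z^d$. The *type* $\tau(x)$ of $x\in\mathbb X$ is the list of the numbers $a_j\cdot x$, each clipped to $[-M,M]$. We write $C$ for constants that depend only on the geometry.

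**Assumption 1** (Piecewise homogeneity). The state space $\mathcal S\subseteq\mathbb X$ is unbounded, and $|X_1-X_0|\le M$. The type $\tau(x)$ determines whether $x\in\mathcal S$ and, if so, the law of $X_1-X_0$ given $X_0=x$.

Taking the $a_j$ to be the coordinate vectors gives face-homogeneous walks on $\mathbb Z_+^d$, including uniformized priority networks. Further vectors $a_j$ cover every policy defined by finitely many rational linear comparisons. Phases and finite environments can be stored in bounded coordinates. On $\mathbb R^d$, the assumption covers the Kiefer–Wolfowitz vector with bounded interarrival and service times, which is the non-compact example of Qu et al. (2025).

A *ReLU network* is a finite composition of affine maps and the coordinatewise map $t\mapsto t^+$. Such networks are Lipschitz. They compute exactly the continuous piecewise affine functions with finitely many pieces (Arora et al., 2018), and rational pieces require only rational weights.

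**Theorem 1** (Extrapolation). *For each geometry there is an integer $C_0$ with the following property. Given $\varepsilon\in(0,1/2]$, one can write down in time $\varepsilon^{-C_0}$ an integer $R_\varepsilon\le e^{C_0/\varepsilon}$ and ReLU networks $\varphi_1,\dots,\varphi_N$, where $N\le C_0\varepsilon^{-4d}$. They have rational weights, depth at most $C_0$ and Lipschitz constants at most $\varepsilon^{-C_0}$. Put $u_\theta=\sum_i\theta_i\varphi_i$.*

*Let $f:\mathbb X\to\mathbb R$ be 1-Lipschitz with $f(0)=0$, and let $\rho\ge R_\varepsilon$. Then there exist $\theta\in[-C_0,C_0]^N$ and, for each $x\in\mathbb X$, a random point $Z_x\in\mathbb X$ with $\tau(Z_x)=\tau(x)$, such that:*

*(i) For all $z\in\mathbb X$ with $|z|\le M$,*
$$\big|u_\theta(x+z)-u_\theta(x)-\mathbb E[f(Z_x+z)-f(Z_x)]\big|\le\varepsilon .$$

*(ii) If $|x|>R_\varepsilon$, then $\rho\le|Z_x|\le\rho R_\varepsilon$. If in addition $f(Z_x)\ge\varepsilon|Z_x|$ almost surely, then $u_\theta(x)\ge0$.*

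The proof is in Section 7. Since $x$ and $Z_x$ have the same jump law, integrating (i) over $z$ gives
$$\big|(Pu_\theta-u_\theta)(x)-\mathbb E\,(Pf-f)(Z_x)\big|\le\varepsilon,\qquad x\in\mathcal S.\tag{2.1}$$

**Remark 1.** Suppose that a reward $r$ depends only on the type, and that Poisson's equation $u-Pu=r-\pi r$ has an $L$-Lipschitz solution. By (2.1), some $u_\theta$ then has residual at most $L\varepsilon$ at every point of $\mathcal S$.

## 3 Constructing Lyapunov functions

Define the *stability margin* $\gamma(P)\in[0,M]$ as the supremum of those $\gamma\ge0$ for which some 1-Lipschitz $v\ge0$ satisfies $Pv\le v-\gamma$ outside a bounded set. Any such $v$ extends from $\mathcal S$ to a non-negative 1-Lipschitz function on $\mathbb X$. Put $\mathcal S_\varepsilon=\{x\in\mathcal S:|x|>R_\varepsilon\}$.

The next theorem needs a drift inequality only on a bounded shell.

**Theorem 2** (From local to global). *Let Assumption 1 hold, and let $0<\gamma\le M$, $0<\varepsilon\le\gamma/(4M)$ and $r_0\ge1$. Suppose that $v:\mathbb X\to[0,\infty)$ is 1-Lipschitz, that $v(0)\le r_0$, and that*
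$$Pv\le v-\gamma\quad\text{on }\{x\in\mathcal S:\ r_0\le|x|\le2r_0R_\varepsilon^2/\varepsilon\}.$$
*Then, for some $\theta\in[-C_0,C_0]^N$,*
$$u_\theta\ge0\quad\text{and}\quad Pu_\theta\le u_\theta-\gamma+\varepsilon\quad\text{on all of }\mathcal S_\varepsilon .$$
*If $\mathbb X=\mathbb Z^d$, then $u_\theta$ is also $(1+\varepsilon)$-Lipschitz on $\mathbb X$.*

*Proof.* Apply Theorem 1 with $f=v-v(0)$ and $\rho=r_0R_\varepsilon/\varepsilon$. For $x\in\mathcal S_\varepsilon$, the point $y=Z_x$ lies in the shell, so (2.1) gives the drift inequality.

The chain started at $y$ stays in the shell at all times $k\le|y|/(2M)$. With $n=\lfloor|y|/(2M)\rfloor+1$, it follows that $0\le\mathbb E_yv(X_n)\le v(y)-\gamma n$. Hence $v(y)\ge2\varepsilon|y|$. Also $v(0)\le r_0\le\varepsilon|y|$. Thus $f(y)\ge\varepsilon|y|$, and (ii) gives $u_\theta(x)\ge0$. The last claim is (i) for unit vectors $z$. ∎

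After adding a constant and rescaling, $u_\theta$ is a Lyapunov function. To identify the chains with a positive margin, we use a communication condition like that of Dupuis and Ellis (1995).

**Assumption 2** (Local communication). We have $\mathbb X=\mathbb Z^d$, and for some $K_0$, any $y\in\mathcal S$ can be reached from any $x\in\mathcal S$ with positive probability in at most $K_0|x-y|$ steps.

On $\mathbb Z_+^d$, this holds if a lone arrival at any queue and a lone departure from any non-empty queue are always possible, as for coupled processors or slotted ALOHA. We call an irreducible chain *geometrically ergodic* if the return time to a state $o$ has a finite exponential moment. For aperiodic chains this is the usual notion (Meyn and Tweedie, 2009, Chapter 15).

**Theorem 3** (Completeness). *Under Assumption 1, some ReLU network is a Lyapunov function if and only if $\gamma(P)>0$. If Assumption 2 also holds, then:*

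*(a) $X$ is geometrically ergodic if and only if some ReLU network is a Lyapunov function.*

*(b) $P^n(o,o)\to0$ geometrically fast if and only if some ReLU network $u$ satisfies $Pu\ge u+1$ on all of $\mathcal S$.*

*Proof.* The first statement follows from Theorem 2 with $r_0$ large, together with the fact that networks are Lipschitz.

Under Assumption 2, the positive transition probabilities take finitely many values. Let $p_*$ be the least. If $0<V<\infty$ and $PV\le cV$ for some constant $c$, then $V(y)\le(c/p_*)V(x)$ whenever $P(x,y)>0$. Iterating along paths shows that $\log V$ is Lipschitz.

(a) If $X$ is geometrically ergodic, then $V(x)=\mathbb E_x\lambda^{T_o}$ is finite for some $\lambda>1$, where $T_o=\inf\{n\ge0:X_n=o\}$. We have $V\ge1$, and $PV=V/\lambda$ off $o$. So $\log V$ is Lipschitz, and Jensen's inequality gives $P\log V\le\log V-\log\lambda$ off $o$. Hence $\gamma(P)>0$.

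The converse is classical. If $v$ is a Lipschitz Lyapunov function, then $Pe^{\eta v}\le e^{-\eta/2}e^{\eta v}$ off a finite set for small $\eta>0$. This implies geometric ergodicity (Meyn and Tweedie, 2009, Chapters 15 and 16).

(b) Under geometric decay, $V(x)=\sum_n\lambda^nP^n(x,o)$ is finite and positive for some $\lambda>1$, and $PV\le V/\lambda$. So $f=-\log V$ is Lipschitz and $Pf\ge f+\log\lambda$ everywhere. Normalize $f$ and apply (2.1) with $\varepsilon$ small.

Conversely, suppose that $Pu\ge u+1$. Since $u(X_n)$ has bounded increments, Azuma's inequality shows that $\mathbb P_o(u(X_n)\le u(o))$ decays geometrically. ∎

### 3.1 Fluid models

Priority networks need not satisfy Assumption 2, and their stability is usually proved through a fluid model. We now show that networks certify everything that this model certifies.

Let $\mathbb X=\mathbb Z^d$. For a type $t$ occurring in $\mathcal S$, let $\mu_t$ be the mean jump. Let $\mathcal C_t$ be the cone of limits of $x_j/r_j$, where $\tau(x_j)=t$ and $r_j\to\infty$. A *fluid solution* is a path
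$$q(s)=q(0)+\sum_t\mu_tI_t(s),\qquad s\ge0.$$
Here the $I_t$ are non-negative and non-decreasing, $\sum_tI_t(s)=s$, and $I_t$ is constant on every interval on which $q\notin\mathcal C_t$. The fluid model is *stable* if, for some $s_0>0$, we have $q(s_0)=0$ whenever $|q(0)|\le1$.

For a Markovian preemptive priority network, these paths satisfy the fluid equations of Dai (1995). Stability of his fluid model therefore implies stability of this one.

**Proposition 4.** *Under Assumption 1 with $\mathbb X=\mathbb Z^d$, stability of the fluid model implies $\gamma(P)>0$.*

*Proof.* A *disturbed path* is an adapted $\mathcal S$-valued process $Y_{k+1}=Y_k+\xi_{k+1}+\Delta_{k+1}$ with deterministic $Y_0$. Given the past, $\xi_{k+1}$ has the jump law at $Y_k$, while $\Delta_{k+1}$ is arbitrary and may depend on $\xi_{k+1}$. Put $D_n=\sum_{k\le n}|\Delta_k|$. We claim that, for some $L\ge1$,
$$\mathbb E|Y_n|\le|Y_0|/2+L\,\mathbb ED_n\quad\text{whenever }|Y_0|\ge L\text{ and }n=\lceil s_0|Y_0|\rceil.\tag{3.1}$$

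Otherwise, take a path $Y^j$ violating (3.1) with $L=j$, leave it undisturbed after time $n$, and put $r_j=|Y_0^j|$. Since $|Y^j_n|\le r_j+Mn+D_n$, we get $\mathbb ED_n/r_j\to0$. Place the paths on one probability space. Along a subsequence, almost surely, $D_n/r_j\to0$ and the martingale part of $Y^j_{\lfloor r_js\rfloor}/r_j$ tends to zero locally uniformly. The scaled paths and the scaled times spent in each type are then relatively compact, and every limit point is a fluid solution. So $Y^j_n/r_j\to0$ almost surely, and hence in $L^1$ by the bound above. This is a contradiction.

Now let $\sigma$ be a bounded stopping time with $\mathbb ED_\sigma<\infty$ and $|Y_k|\ge L$ for $k<\sigma$. Switch off the disturbances after $\sigma$. Apply (3.1) conditionally on successive blocks, with $\sigma_0=0$ and $\sigma_{i+1}=\sigma_i+\lceil s_0|Y_{\sigma_i}|\rceil$. The numbers $b_i=\mathbb E[|Y_{\sigma_i}|;\sigma_i<\sigma]$ then satisfy $\sum_ib_i\le2|Y_0|+2L\,\mathbb ED_\sigma$. Therefore
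$$\mathbb E\sigma\le(s_0+1)\sum_ib_i\le L'(|Y_0|+\mathbb ED_\sigma),\qquad L'=2L(s_0+1).$$

Let $v(x)$ be the supremum of $\mathbb E[\sigma-L'D_\sigma]-L'|Y_0-x|$ over all such pairs $(Y,\sigma)$. Then $0\le v(x)\le L'|x|$ on $\mathcal S$, and $v$ is $L'$-Lipschitz. If $|x|\ge L$, one may take an undisturbed step from $x$ and then follow a nearly optimal pair for the state reached. This gives $v(x)\ge1+Pv(x)$. ∎

## 4 Training and sample complexity

In this section $\mathbb X=\mathbb Z^d$, Assumption 1 holds, and $\mathcal S$ is known. Let $\Theta_\varepsilon$ be the set of $\theta\in[-C_0,C_0]^N$ for which $u_\theta$ is 1-Lipschitz on $\mathbb Z^d$ and non-negative on $\mathcal S_\varepsilon$.

We use the following fact. In fixed dimension, the convex hull of the integer points of a pointed rational polyhedron has polynomially many vertices, and they can be listed in polynomial time (Hartmann, 1989; Cook et al., 1992).

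**Proposition 5** (A finite training set). *In time $\varepsilon^{-C}$, and without knowing $P$, one can compute linear inequalities describing $\Theta_\varepsilon$ and a finite set $\mathcal N_\varepsilon\subset\mathcal S_\varepsilon$ such that*
$$\sup_{\mathcal S_\varepsilon}\,(Pu_\theta-u_\theta)=\max_{\mathcal N_\varepsilon}\,(Pu_\theta-u_\theta)\quad\text{for all }\theta\text{ and }P.$$

*Proof.* The functions $\varphi_i(\cdot+z)$, for $i\le N$ and $|z|\le M$, together form a network of bounded depth and polynomial size on $\mathbb R^d$. Each layer cuts each current region by a hyperplane arrangement. As $d$ is fixed, we obtain in polynomial time a cover of $\mathbb Z^d$ by rational polyhedra $Q$ on which all these functions are affine. Refine the cover so that each $Q$ lies in an orthant, and so that its integer points share a type and lie on one side of $|x|=R_\varepsilon+1/2$.

Every integer point of $Q$ is a convex combination of vertices of its integer hull, plus a non-negative combination of extreme rays of $Q$. The increment $u_\theta(\cdot+z)-u_\theta$ is affine and bounded on $Q$, so it is constant along the rays. The drift and Lipschitz inequalities therefore need checking only at the vertices. Non-negativity is a condition on the values at the vertices and the slopes along the rays. Let $\mathcal N_\varepsilon$ be the set of all vertices that lie in $\mathcal S_\varepsilon$. ∎

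The quantity
$$\gamma_\varepsilon(P)=\max_{\theta\in\Theta_\varepsilon}\ \min_{x\in\mathcal N_\varepsilon}(u_\theta-Pu_\theta)(x)\tag{4.1}$$
is thus the value of a linear program of polynomial size.

**Theorem 6** (Margin and sample complexity).

*(a) We have $\gamma(P)-4M\varepsilon\le\gamma_\varepsilon(P)\le\gamma(P)$. For a fixed geometry and rational $P$, the margin can therefore be computed to within $\varepsilon$ in time polynomial in $1/\varepsilon$ and the length of $P$.*

*(b) For $\delta\in(0,1/2)$, there is a procedure that sees only simulated one-step transitions and behaves as follows with probability at least $1-\delta$. If $\gamma(P)=0$, it never stops. If $\gamma=\gamma(P)>0$, it returns a ReLU Lyapunov function, using at most*
$$C\gamma^{-2}\big(\log(1/\delta)+\log\log(3+1/\gamma)\big)$$
*transitions and time polynomial in $1/\gamma$ and $\log(1/\delta)$.*

*Proof.* (a) The upper bound follows from Proposition 5, after adding a constant to $u_\theta$. Since $0\in\Theta_\varepsilon$, the lower bound is trivial unless $\gamma(P)>4M\varepsilon$. In that case, take any $\gamma\in(4M\varepsilon,\gamma(P))$ and divide the network of Theorem 2 by $1+\varepsilon$. This gives $\gamma_\varepsilon(P)\ge(\gamma-\varepsilon)/(1+\varepsilon)\ge\gamma-2M\varepsilon$.

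(b) At stage $k=1,2,\dots$, put $\varepsilon=2^{-k}$. Draw $\lceil C4^k\log(2k/\delta)\rceil$ transitions from one state of each type, and let $\hat P$ be the resulting empirical kernel. It satisfies Assumption 1. Solve (4.1) for $\hat P$. If the value exceeds $2\varepsilon$, stop and return the maximizer, shifted and rescaled.

There are finitely many types and jumps. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ we have $|Pu-\hat Pu|\le\varepsilon$ for all 1-Lipschitz $u$ at all stages. On this event, a maximizer at which we stop has $P$-drift at most $-\varepsilon$ on $\mathcal S_\varepsilon$. By (a), the procedure has stopped once $(4M+3)2^{-k}<\gamma(P)$. Summing over the stages gives the bounds. ∎

The factor $\gamma^{-2}$ is already needed for the reflected simple random walk, where the task is to distinguish a fair coin from one with bias $\gamma$. The number of transitions does not depend on the size of the network.

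Stochastic gradient descent can replace the linear program. We use the residual gradient algorithm (RGA) with double sampling, as in Baird (1995) and Qu et al. (2025). To solve an inequality, we make the reward $r$ in the first-transition equation $u=r+Pu$ trainable.

> **Algorithm 1: Global RGA**
>
> **Require:** $\gamma\in(0,1]$ and a number of iterations $\bar T$.
>
> 1. Put $\varepsilon=\gamma/(8M)$. Start from $\theta=0$ and $r\equiv M$ on $\mathcal N_\varepsilon$.
> 2. Repeat $\bar T$ times:
>    * Draw $X_0$ uniformly from $\mathcal N_\varepsilon$, and draw $X_1,X_{-1}$ independently from $P(X_0,\cdot)$.
>    * Put $\ell_\pm=u_\theta(X_0)-u_\theta(X_{\pm1})-r(X_0)$.
>    * Subtract $2\bar T^{-1/2}\ell_+\nabla\ell_-$ from $(\theta,r)$, and project onto $\Theta_\varepsilon\times[\gamma/2,M]^{\mathcal N_\varepsilon}$.
> 3. Return $u_{\bar\theta}$, where $(\bar\theta,\bar r)$ is the average of the points at which gradients were taken.

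**Theorem 7** (Global convergence). *If $\gamma\le\gamma(P)$ and $\bar T\ge\varepsilon^{-C}\delta^{-2}$, then with probability at least $1-\delta$,*
$$u_{\bar\theta}\ge0\quad\text{and}\quad Pu_{\bar\theta}\le u_{\bar\theta}-\gamma/4\quad\text{on all of }\mathcal S_\varepsilon.$$

*Proof.* Let $l(\theta,r)$ be the average of $(u_\theta-Pu_\theta-r)^2$ over $\mathcal N_\varepsilon$. This function is convex. By Theorem 6(a), its minimum over the feasible set is zero. The estimator $2\ell_+\nabla\ell_-$ is unbiased for $\nabla l$. Its norm and the diameter of the feasible set are at most some $G\le\varepsilon^{-C}$.

The standard bound for averaged projected stochastic gradient descent (Nemirovski et al., 2009) gives $\mathbb E\,l(\bar\theta,\bar r)\le G^2\bar T^{-1/2}$. By Markov's inequality, $l(\bar\theta,\bar r)\le\gamma^2/(16|\mathcal N_\varepsilon|)$ with probability at least $1-\delta$. Every residual on $\mathcal N_\varepsilon$ is then at most $\gamma/4$ in absolute value. Since $\bar r\ge\gamma/2$ and $\bar\theta\in\Theta_\varepsilon$, Proposition 5 completes the proof. ∎

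## 5 Lower bounds

The experiments of Qu et al. (2025) use one hidden layer. With ReLU activations, this architecture is not complete.

**Proposition 8** (Depth). *There is a two-queue model satisfying Assumption 1 with $\gamma(P)>0$ for which no ReLU network with one hidden layer is a Lyapunov function.*

*Proof.* The state is $(x,e)\in\mathbb Z_+^2\times\{0,1,2\}$. In each step, exactly one of the following occurs:

* an arrival, with probability $0.01$ for each queue;
* a uniform redraw of $e$, with probability $0.5$;
* a service attempt at the longer queue, with probability $0.48$, ties going to queue 1.

An attempt at a non-empty queue 1 succeeds exactly when $e=1$, and one at queue 2 exactly when $e\ne1$.

From $x\ne0$, two steps bring $0.04$ arrivals and at least $0.08$ departures on average. With $f=x_1+x_2$, the Lipschitz function $f+Pf$ therefore has drift $P^2f-f\le-0.04$. So $\gamma(P)>0$.

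Suppose that $u=c_0+\sum_kc_k(w_k\cdot x+w_k'e+b_k)^+$ is a Lyapunov function. Let $W(e)$ be the sum of the terms with $w_k=0$, and let $\bar W$ be its average over $e$. Put $u^\infty(x)=\sum_kc_k(w_k\cdot x)^+$. Take a ray on either side of the diagonal and sufficiently close to it. Far along the ray, $u$ locally equals $p\cdot x+qe+W(e)$ plus a constant, where $p$ and $q$ depend on the side. Moreover, $p_1+p_2=u^\infty(1,1)\ge0$.

Wherever service must fail, negative drift thus forces $q(1-e)+\bar W-W(e)<0$. On the side $x_1>x_2$, adding these inequalities for $e=0$ and $e=2$ gives $W(1)<\bar W$. On the other side, $e=1$ gives $\bar W<W(1)$, a contradiction. ∎

**Proposition 9** (Number of features). *For $d\ge2$, there is a geometry on $\mathbb R^d$ with the following property for small $\gamma$. Any linear space containing a Lyapunov function for every chain that satisfies Assumption 1 with $\gamma(P)\ge\gamma$ has dimension at least $\gamma^{-(d-1)}/C$.*

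*Proof.* Take the coordinate vectors, $M=2d$ and $\mathcal S=\mathbb R_+\times[-1,1]^{d-1}$. Choose $n\ge\gamma^{-(d-1)}/C$ points $y_i$ in the cube such that the points $\pm y_i$ are $2\gamma$-separated. For any signs $\sigma_i$, there is an odd 1-Lipschitz function $g$ with $|g|\le\gamma$ and $g(y_i)=\sigma_i\gamma$. Consider the chain
$$(x_1,y)\mapsto\big((x_1+g(y)-\gamma)^+,-y\big).$$
The function $1+x_1+g(y)/2$ shows that its margin is at least $\gamma$.

This chain moves $(x_1,\sigma_iy_i)$ to $(x_1,-\sigma_iy_i)$. For any Lyapunov function $u$ and all large $x_1$, the difference $u(x_1,y_i)-u(x_1,-y_i)$ therefore has sign $\sigma_i$. For one large $x_1$, these $n$ linear functionals of $u$ realize all $2^n$ sign patterns. They are thus linearly independent on the space. ∎

## 6 Conclusions

For piecewise homogeneous chains, finite ReLU networks prove stability exactly when Lipschitz functions do. On a lattice they can be trained from one-step transitions at finitely many states.

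The results have two limits. First, the polynomial bounds hold for a fixed geometry, and our constants and running-time exponents grow rapidly with the dimension. We make no claim that the construction is practical as written. Second, a positive recurrent chain with zero margin has no ReLU Lyapunov function, so our procedures do not recognize it. It remains open which of these chains other finite architectures can certify, and whether training all layers yields much smaller networks.

## 7 Proof of Theorem 1

We first work on an orthant. A random map folds it into a bounded set by shortening the large gaps between the logarithms of the coordinates. We pull the given function back through this map one scale at a time. The result has the required increments, and it is insensitive to the length of any sufficiently large gap. It can therefore be interpolated with finitely many features. A change of coordinates then handles general geometries.

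### 7.1 Preliminaries: definitions and tools

Give $\mathbb R_+^D$ the maximum norm $\|\cdot\|$, let $\wedge$ and $\vee$ act coordinatewise, and put $[D]=\{1,\dots,D\}$. Fix an integer $K\ge1$ and an $L_0$-Lipschitz function $F:\mathbb R_+^D\to\mathbb R$ with $F(0)=0$. A *step* at $x$ is a vector $z$ with $\|z\|\le K$ and $x+z\ge0$.

Let $B$ be a large integer and let $H\ge4DB$. The required size of $B$ and all constants in $O(\cdot)$ depend only on $D$, $K$ and $L_0$. In particular, they do not depend on $H$.

**Smoothing.** Let $\xi_1,\dots,\xi_D$ be independent, with a fixed smooth density supported in $[-1,1]$. Put
$$h(y)=\mathbb EF(y_1e^{\xi_1/B},\dots,y_De^{\xi_D/B}).$$
The function $h$ is $O(1)$-Lipschitz. Define $Z(y)_i=y_i$ if $y_i\le3K$, and $Z(y)_i=y_ie^{\xi_i/B}$ otherwise. Comparing arguments coordinate by coordinate gives, for every step $z$ at $y$,
$$Z(y)\wedge K=y\wedge K,\qquad h(y+z)=\mathbb EF(Z(y)+z)+O(1/B).\tag{7.1}$$

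**Anchored decomposition.** We use a standard inclusion–exclusion expansion; see Kuo et al. (2010). Let $y_A$ be $y$ with the coordinates outside $A$ set to zero. For non-empty $T\subseteq[D]$, put
$$h_T(y)=\sum_{A\subseteq T}(-1)^{|T\setminus A|}h(y_A),\qquad m_T(y)=\min_{i\in T}y_i .$$
Then $h=\sum_Th_T$, and $h_T$ depends only on the coordinates in $T$. Define $F_T$ likewise. Pairing $A$ with $A\cup\{i\}$ shows that $F_T=O(m_T)$.

In logarithmic coordinates, $h_T$ is the convolution of $F_T$ with a smooth kernel of width $1/B$. Hence, for multi-indices $\nu$ of order at most two,
$$\partial_s^\nu\,[h_T(e^s)]=O\big(B^{|\nu|}m_T(e^s)\big),\qquad s\in\mathbb R^D.\tag{7.2}$$
Since $(\partial_jh)(e^s)=e^{-s_j}\sum_{T\ni j}\partial_{s_j}[h_T(e^s)]$, it follows that
$$s\mapsto(\nabla h)(e^s)\ \text{ is }O(B^2)\text{-Lipschitz}.\tag{7.3}$$

**The folding map.** For $k\in[D]$, let $U_k$, $\beta_k$ and $\alpha_k-2(D-k)B$ be independent of each other and of $\xi$. Each is distributed as $B$ times a variable with a fixed smooth density supported in $[1,2]$. Thus $B\le\alpha_k\le2DB$ and $\alpha_k-\alpha_{k+1}\ge B$.

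Given $x\in\mathbb R_+^D$, relabel the coordinates so that $x_1\ge\dots\ge x_D$. We call the set of points with a given ordering a *chamber*. Put $\ell_k=\log x_k\in[-\infty,\infty)$. Let $\kappa\in\{0,\dots,D\}$ be the largest index such that $\ell_k>\alpha_k$ for all $k\le\kappa$. The coordinates $k\le\kappa$ are *moved*. An index $k\in\{2,\dots,\kappa\}$ is a *cut* if $\ell_{k-1}-\ell_k>\beta_k$. Define $Y(x)=e^s$ by
$$s_k=\begin{cases}H+U_1,&k=1\le\kappa,\\ s_{k-1}-U_k,&k\text{ a cut},\\ s_{k-1}-(\ell_{k-1}-\ell_k),&2\le k\le\kappa,\ k\text{ not a cut},\\ \ell_k,&k>\kappa,\end{cases}$$
and then restore the original labels.

The *pattern* $\omega$ consists of $\kappa$ and the set of cuts. It is independent of $U$. The moved coordinates form *blocks* of consecutive indices, which begin at $1$ and at the cuts. The unmoved coordinates form one more block. The map has two properties.

* **(F1)** $Y$ is ordered as $x$ is, and each block is multiplied by a single factor. In both $x$ and $Y$, a coordinate of a lower block is at most $e^{-B}$ times any coordinate of a higher block, and moved coordinates exceed $e^B$.
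* **(F2)** $Y_1,\dots,Y_t$ depend on $x$ only through $x_1,\dots,x_t$.

The only point to check is the separation of moved from unmoved coordinates. We have $\ell_\kappa-\ell_{\kappa+1}>\alpha_\kappa-\alpha_{\kappa+1}\ge B$. Also $s_\kappa\ge H+B-2(D-1)B\ge\ell_{\kappa+1}+B$.

By (F1), $Y(x)\wedge K=x\wedge K$. Tied coordinates lie in one block, so the way ties are ordered does not matter.

**The extrapolated function.** When $m_T(x)>0$, put
$$\Gamma_T(x)=\mathbb E\,\frac{h_T(Y(x))}{m_T(Y(x))},\qquad w_T(x)=m_T(x)\,\Gamma_T(x).$$
Otherwise put $w_T(x)=0$. Let $w=\sum_Tw_T$. By (7.2) and (F2),
$$\Gamma_T=O(1),\qquad\Gamma_T(x)=\Gamma_T(x\vee m_T(x)).\tag{7.4}$$

On the chamber $x_1\ge\dots\ge x_D>0$, let $t=\max T$ and $G(s)=e^{-s_t}h_T(e^s)$. By (7.2), $\partial^\nu G=O(B^{|\nu|})$ on $\mathbb R^D$ for $|\nu|\le2$. We have
$$\Gamma_T(x)=\sum_\omega q_\omega(\ell)\,\mathbb EG(s^\omega(\ell,U)).\tag{7.5}$$
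Here $s^\omega$ is the affine formula for $s$ under the pattern $\omega$, and $q_\omega$ is the probability of that pattern. Each $q_\omega$ is a product of distribution and survival functions of the $\alpha_k$ and $\beta_k$. Its first and second derivatives are therefore $O(1/B)$. By (7.4) and (7.5), $w$ is continuous on $\mathbb R_+^D$.

### 7.2 Detailed proofs of the propositions

**Proposition 10** (Increments and growth). *Write $Y=Y(x)$. For every $x\in\mathbb R_+^D$ and every step $z$ at $x$,*
$$w(x+z)-w(x)=\mathbb E[h(Y+z)-h(Y)]+O(1/B).\tag{7.6}$$
*If $\|x\|>e^{2DB}$, then $e^{H+B}\le\|Y\|\le e^{H+2B}$ and*
$$w(x)/\|x\|=\mathbb E\big[h(Y)/\|Y\|\big]+O(1/B).\tag{7.7}$$

*Proof.* **Step 1: gradients.** Let $x_1>\dots>x_D>0$. We show that
$$\partial_jw_T(x)=\mathbb E\,\partial_jh_T(Y)+O(1/B).\tag{7.8}$$
If $j>t=\max T$, both derivatives vanish, by (F2). So let $j\le t$, and differentiate $x_t$ times (7.5). The derivatives of the $q_\omega$ contribute $O(x_t/(Bx_j))=O(1/B)$. For each pattern with $q_\omega(\ell)>0$, it remains to compare the means over $U$ of
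$$\partial_{x_j}[x_tG(s^\omega)]=\mathbf 1_{j=t}G(s^\omega)+\frac{x_t}{x_j}\,\partial_{\ell_j}[G(s^\omega)]$$
and
$$\partial_jh_T(Y)=\mathbf 1_{j=t}G(s^\omega)+\frac{Y_t}{Y_j}\,(\partial_jG)(s^\omega).$$
Recall that $G$ depends only on $s_1,\dots,s_t$. There are three cases.

1. The indices $j$ and $t$ lie in different blocks. By (F1), both final terms are $O(Be^{-B})$.

2. They lie in the same block, and $j$ is not the first index of a moved block. Then $x_t/x_j=Y_t/Y_j$, and $\partial s_i^\omega/\partial\ell_j=\mathbf 1_{i=j}$ for $i\le t$. The two expressions are equal.

3. They lie in a moved block that begins at $j$. Again $x_t/x_j=Y_t/Y_j\le1$. Now $s_1,\dots,s_j$ do not depend on $\ell_j$, while $s_i=s_j+\ell_i-\ell_j$ for $j<i\le t$. Hence
$$\partial_{\ell_j}[G(s^\omega)]=\partial_jG-\sum_{i=j}^t\partial_iG=\partial_jG\pm\partial_{U_j}[G(s^\omega)].$$
Integrate the last term by parts against the density of $U_j$. Its mean is $O(1/B)$, because $G=O(1)$ and the derivative of that density has $L^1$ norm $O(1/B)$.

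This proves (7.8). Summing over $T$ gives $\nabla w(x)=\mathbb E\nabla h(Y(x))+O(1/B)$.

**Step 2: increments.** Suppose first that $x$ has distinct positive coordinates and that $x+z>0$. Let $x'=x+\eta z$ with $\eta\in[0,1]$, and fold $x$ and $x'$ using the same random variables.

The sorted coordinates of $x$ and $x'$ differ by at most $K$. Whenever either $k$th coordinate is at least $e^B$, their logarithms therefore differ by $O(e^{-B})$. Since the thresholds have bounded densities and $\alpha_k\ge B$, the two patterns agree with probability $1-O(e^{-B})$.

When they agree, the blocks contain the same original indices, because distinct blocks are more than $2K$ apart by (F1). On the unmoved block, $Y(x')$ and $Y(x)+\eta z$ coincide. On a moved block, the logarithm of the multiplying factor is an affine function of the sorted $\ell_1,\dots,\ell_\kappa$, with bounded slopes. So the logarithms of the moved coordinates of $Y(x')$ and $Y(x)+\eta z$ differ by $O(e^{-B})$.

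By Step 1, (7.3) and $\nabla h=O(1)$,
$$\nabla w(x+\eta z)=\mathbb E\nabla h(Y(x)+\eta z)+O(1/B),$$
except at the finitely many $\eta$ for which coordinates tie. Integrating over $\eta$ gives (7.6).

For general $x$, approach $x$ strictly from above through points with distinct coordinates. The function $w$ is continuous, and $Y(\cdot)$ is almost surely continuous at $x$. Bounded convergence then gives (7.6).

**Step 3: growth.** If $\|x\|>e^{2DB}$, then $\kappa\ge1$ and $\|Y\|=e^{H+U_1}$. By (F1), the ratios $m_T(x)/\|x\|$ and $m_T(Y)/\|Y\|$ are either equal or both at most $e^{-B}$. Multiplying by $h_T(Y)/m_T(Y)=O(1)$ and summing over the $T$ with $m_T(x)>0$ gives (7.7). For the other $T$, both $w_T(x)$ and $h_T(Y)$ vanish. ∎

We next define the features. On $\Omega=[1/B,\infty)^D$, put $b_S(y)=\max_{i\notin S}y_i$ for non-empty proper $S\subset[D]$, and $b_{[D]}=1/B$. Let
$$\varrho_S(y)=1\vee\big(m_S(y)/b_S(y)\big).$$
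On the chamber $y_1\ge\dots\ge y_D$, we have $\varrho_S=1$ unless $S=\{1,\dots,k\}$ for some $k$. These remaining $D$ ratios equal $y_k/y_{k+1}$, with $y_{D+1}=1/B$. They identify the chamber with $[1,\infty)^D$.

Take the nodes $r_n=(1+B^{-3})^n$ for $0\le n\le6DB^4$. The last node is at least $e^{3DB}$. Let $\psi^S_n$ be the hat function that equals one at $r_n$ and zero at the other nodes, and is constant beyond the last node. Between nodes, it is affine in $r$ if $S\ne[D]$, and affine in $1/r$ if $S=[D]$.

Let $\mathbf n=(n_S)$ range over the multi-indices for which $\{S:n_S>0\}$ is a chain under inclusion. There are $O(B^{4D})$ of them. Put
$$\phi_{T,\mathbf n}(x)=m_T(x)\prod_S\psi^S_{n_S}(\varrho_S(\tilde x)),\qquad\tilde x=x\vee m_T(x)\vee B^{-1}.$$
These functions depend on neither $F$ nor $H$.

Call a function *negligible* if it is the sum of an $O(1/B)$-Lipschitz function vanishing at $0$ and a function bounded by $O(1/B)$. Adding a negligible function to $w$ preserves (7.6) and (7.7).

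**Proposition 11** (Finitely many features). *There are coefficients $\theta_{T,\mathbf n}=O(1)$ such that $w-\sum\theta_{T,\mathbf n}\phi_{T,\mathbf n}$ is negligible.*

*Proof.* Work in one chamber of $\Omega$, and suppose that $y_k/y_{k+1}\ge e^{3DB}$. Then $\log y_k>2DB$, so the first $k$ coordinates are moved. Moreover, $k+1$ is a cut whenever it is moved. Increasing this ratio while fixing the other ratios therefore leaves $Y$, and hence $\Gamma_T$, unchanged.

Let $\theta_{T,\mathbf n}$ be the value of $\Gamma_T$ at the unique point of $\Omega$ with $\varrho_S=r_{n_S}$ for all $S$. Put
$$E_T=\Gamma_T-\sum_{\mathbf n}\theta_{T,\mathbf n}\prod_S\psi^S_{n_S}(\varrho_S).$$
On each chamber, the sum is the tensor-product interpolant of $\Gamma_T$.

On a grid cell, use the variables $\varrho_S/r_n$, inverted when $S=[D]$, where $r_n$ is the left endpoint. Each ranges over an interval of length at most $B^{-3}$ adjacent to $1$. Unbounded variables can be omitted, by the first paragraph. By (7.5), the second derivatives of $\Gamma_T$ in these variables are $O(B^2)$. The error of multilinear interpolation and its gradient are thus $O(B^2B^{-3})$.

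Since $E_T$ is continuous, it is $O(1/B)$ on $\Omega$ and is $O(1/B)$-Lipschitz in $\log y$. As $\tilde x_i\ge m_T(x)$ for all $i$, the product rule shows that $m_T(x)E_T(\tilde x)$ is $O(1/B)$-Lipschitz in $x$. Finally, by (7.4), the difference $w_T(x)-m_T(x)\Gamma_T(\tilde x)$ vanishes if $m_T(x)\ge1/B$, and is $O(1/B)$ otherwise. ∎

**Proposition 12** (Realization by networks). *In time $B^{O(1)}$, one can write down rational ReLU networks $\varphi_{T,\mathbf n}$ of depth $O(1)$ such that Proposition 11 holds with $\varphi_{T,\mathbf n}$ in place of $\phi_{T,\mathbf n}$. On $\mathbb R_+^D$, the network $\varphi_{T,\mathbf n}$ is $O(B^3)$-Lipschitz and vanishes wherever $\phi_{T,\mathbf n}$ does.*

*Proof.* As in Yarotsky (2017), we multiply by interpolating squares, but we do so in a homogeneous form. For an integer $J\ge1$, put
$$\Pi(p,c,b)=\frac1J\sum_{k=1}^{2J}\Big[\big(p+c-\tfrac{kb}J\big)^+-\big(p-\tfrac{kb}J\big)^+-\big(c-\tfrac{kb}J\big)^+\Big].$$
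For $b=1$, this is the linear interpolant of $pc$ on the triangulation of $[0,1]^2$ by the lines on which $p$, $c$ or $p+c$ lies in $\mathbb Z/J$. By homogeneity, the following hold on the convex cone $\{0\le p,c\le b\}$:

* $0\le\Pi\le c$, and $\Pi=0$ when $pc=0$;
* $\Pi$ is $O(1)$-Lipschitz;
* $\Pi-pc/b$ is $O(1/J)$-Lipschitz.

List the non-empty proper subsets of $[D]$ as $S_1,S_2,\dots$. Put
$$c_0=m_T(x)\,\psi^{[D]}_{n_{[D]}}(\varrho_{[D]}(\tilde x)),\qquad b_j=b_{S_j}(\tilde x),\qquad p_j=b_j\,\psi^{S_j}_{n_{S_j}}(\varrho_{S_j}(\tilde x)).$$
By our choice of hat functions, $c_0$ is a piecewise affine function of $m_T(x)$ with at most three kinks. Likewise, $p_j$ is a linear combination of $b_j$ and at most three terms $(m_{S_j}(\tilde x)-r_nb_j)^+$. All these functions are $O(B^3)$-Lipschitz networks with $O(1)$ units. They satisfy $0\le c_0\le m_T\le b_j$ and $0\le p_j\le b_j$.

Define $c_j=\Pi(p_j,c_{j-1},b_j)$, and let $\varphi_{T,\mathbf n}$ be the last of these. Each $c_j$ lies in $[0,m_T]$ and is $O(B^3)$-Lipschitz. The vanishing claim follows from the first property of $\Pi$.

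Let $L_j$ be the Lipschitz constant of $e_j=c_j-c_0\prod_{i\le j}(p_i/b_i)$ for $j\ge1$, and note that $e_0=0$. We have
$$e_j=\big[\Pi(p_j,c_{j-1},b_j)-p_jc_{j-1}/b_j\big]+e_{j-1}\,p_j/b_j .$$
Thus $L_1=O(B^3/J)$. For $j\ge2$, the function $e_{j-1}$ vanishes where $m_T=0$, so $|e_{j-1}|\le L_{j-1}m_T\le L_{j-1}b_j$. Also $\nabla(p_j/b_j)=O(B^3/b_j)$ almost everywhere. Hence
$$L_j=O(B^3/J+B^3L_{j-1}).$$

Taking $J$ to be a sufficiently high fixed power of $B$ makes $\varphi_{T,\mathbf n}-\phi_{T,\mathbf n}$ Lipschitz with constant $O(B^{-4D-1})$. A sum of $O(B^{4D})$ such errors with bounded coefficients is negligible. All weights are rationals with $B^{O(1)}$ digits. ∎

*Proof of Theorem 1.* **Coordinates.** The hyperplanes $a_j\cdot x=0$ and $x_i=0$ cut $\mathbb R^d$ into a fan of pointed rational cones. Every such fan has a refinement in which each cone is generated by part of a basis of $\mathbb Z^d$ (Fulton, 1993, Section 2.6). Let $v_1,\dots,v_D$ be all the generators of this refinement, and put $Vy=\sum_iy_iv_i$.

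Each $x\in\mathbb R^d$ has a unique representation $x=V\Lambda(x)$ in which $\Lambda(x)\in\mathbb R_+^D$ is supported on the generators of a cone containing $x$. The map $\Lambda$ is continuous, piecewise linear and rational, so it is a fixed ReLU network. It maps $\mathbb Z^d$ into $\mathbb Z_+^D$. The vector $\Lambda(x)$ has at most $d$ non-zero entries, and $\|\Lambda(x)\|$ is comparable to $|x|$. Choose $K\ge M$ so that $\zeta=\Lambda(x+z)-\Lambda(x)$ has norm at most $K$ whenever $|z|\le M$.

Suppose that $y\wedge K=\Lambda(x)\wedge K$. Then $y$ has the same support as $\Lambda(x)$, so $y=\Lambda(Vy)$. On this support, the non-zero integers $a_j\cdot v_i$ have a common sign for each $j$. Either $y_i\ge K$ for some $i$ with $a_j\cdot v_i\ne0$, in which case $a_j\cdot Vy$ and $a_j\cdot x$ clip to the same endpoint, or else $a_j\cdot Vy=a_j\cdot x$. Hence
$$y\wedge K=\Lambda(x)\wedge K\quad\Longrightarrow\quad\tau(Vy)=\tau(x).\tag{7.9}$$

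**Features.** Take $B=\lceil C/\varepsilon\rceil$ with $C$ large, and put $R_\varepsilon=3^{4DB}$ and $H=\log\rho$. The networks of the theorem are the $\varphi_{T,\mathbf n}\circ\Lambda$.

If $y=\Lambda(x)$ and $m_T(y)>0$, then the entries of $\tilde y$ take at most $d$ distinct values. So at most $d$ of the ratios $\varrho_S(\tilde y)$ exceed one. Networks whose index $\mathbf n$ has more than $d$ non-zero entries therefore vanish identically after composition with $\Lambda$. Discarding them leaves $N=O(B^{4d})$.

**The case $\mathbb X=\mathbb R^d$.** Put $F=f\circ V$, and take $\theta$ from Proposition 11. Let $Z=Z(Y(\Lambda(x)))$ and $Z_x=VZ$. By (F1), (7.1) and (7.9), we have $\tau(Z_x)=\tau(x)$. Since $V\zeta=z$, we have $F(Z+\zeta)=f(Z_x+z)$. Propositions 10–12 and (7.1) now give
$$u_\theta(x+z)-u_\theta(x)=\mathbb E[f(Z_x+z)-f(Z_x)]+O(1/B),$$
which is (i).

If $|x|>R_\varepsilon$, then $\|\Lambda(x)\|>e^{2DB}$. Hence $e^{B-1}\rho\le\|Z\|\le e^{2B+1}\rho$, and so $\rho\le|Z_x|\le\rho R_\varepsilon$. Both $\|Z-Y\|$ and $|h(Y)-F(Z)|$ are $O(\|Y\|/B)$. So (7.7) yields
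$$u_\theta(x)/\|\Lambda(x)\|=\mathbb E\big[f(Z_x)/\|Z\|\big]+O(1/B).\tag{7.10}$$
If $f(Z_x)\ge\varepsilon|Z_x|$ almost surely, the expectation is at least a fixed positive multiple of $\varepsilon$. For $C$ large, this exceeds the error term, which proves (ii).

**The case $\mathbb X=\mathbb Z^d$.** Let $W$ be uniform on $[0,1)^D$ and independent of everything else. Use the multilinear interpolant $F(y)=\mathbb Ef(V\lfloor y+W\rfloor)$, which is $O(1)$-Lipschitz, and put $Z_x=V\lfloor Z+W\rfloor$.

The coordinates of $Z$ below $K$ are integers. Rounding therefore preserves $Z\wedge K$, and (7.9) applies. Since $\zeta$ is an integer vector, $F(Z+\zeta)=\mathbb E[f(Z_x+z)\mid Z]$, and (i) follows as before. Rounding moves $Z$ by at most one, so it changes (7.10) by $O(1/\rho)$. Hence (ii) follows as well. ∎

## References

Abate, A., Giacobbe, M., Roy, D. (2021). Learning probabilistic termination proofs. *Computer Aided Verification*.

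Arora, R., Basu, A., Mianjy, P., Mukherjee, A. (2018). Understanding deep neural networks with rectified linear units. *ICLR*.

Bahari Kordabad, A., Majumdar, R., Sathiyanarayana, V. R., Soudjani, S. (2026). Complete certificates for long-run average costs. arXiv:2611.36435.

Baird, L. (1995). Residual algorithms: reinforcement learning with function approximation. *ICML*.

Bertsimas, D., Gamarnik, D., Tsitsiklis, J. N. (1996). Stability conditions for multiclass fluid queueing networks. *IEEE Trans. Automat. Control* 41.

Cook, W., Hartmann, M., Kannan, R., McDiarmid, C. (1992). On integer points in polyhedra. *Combinatorica* 12.

Dai, J. G. (1995). On positive Harris recurrence of multiclass queueing networks: a unified approach via fluid limit models. *Ann. Appl. Probab.* 5.

Down, D., Meyn, S. P. (1997). Piecewise linear test functions for stability and instability of queueing networks. *Queueing Systems* 27.

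Dupuis, P., Ellis, R. S. (1995). The large deviation principle for a general class of queueing systems I. *Trans. Amer. Math. Soc.* 347.

Dupuis, P., Williams, R. J. (1994). Lyapunov functions for semimartingale reflecting Brownian motions. *Ann. Probab.* 22.

Fayolle, G., Malyshev, V. A., Menshikov, M. V. (1995). *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press.

Fulton, W. (1993). *Introduction to Toric Varieties*. Princeton University Press.

Gamarnik, D. (2002). On deciding stability of constrained homogeneous random walks and queueing systems. *Math. Oper. Res.* 27.

Hartmann, M. (1989). *Cutting Planes and the Complexity of the Integer Hull*. Ph.D. thesis, Cornell University.

Kuo, F. Y., Sloan, I. H., Wasilkowski, G. W., Woźniakowski, H. (2010). On decompositions of multivariate functions. *Math. Comp.* 79.

Liu, J. (2026). Universal approximation of maximal Lyapunov functions with anchored neural networks. arXiv:2608.17290.

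Malyshev, V. A., Menshikov, M. V. (1979). Ergodicity, continuity and analyticity of countable Markov chains. *Trudy Moskov. Mat. Obshch.* 39.

Meyn, S. P., Tweedie, R. L. (2009). *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press.

Nemirovski, A., Juditsky, A., Lan, G., Shapiro, A. (2009). Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.* 19.

Qu, Y., Blanchet, J., Glynn, P. (2025). Deep learning for Markov chains: Lyapunov functions, Poisson's equation, and stationary distributions. arXiv:2508.16737.

Rosier, L. (1992). Homogeneous Lyapunov function for homogeneous continuous vector field. *Systems Control Lett.* 19.

Schönlein, M., Wirth, F. (2012). On converse Lyapunov theorems for fluid network models. *Queueing Systems* 70.

Yarotsky, D. (2017). Error bounds for approximations with deep ReLU networks. *Neural Networks* 94.
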